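# Mean-Field Resource Selection without Random Order: A Sharp Threshold at Stationary Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

The Temporal Mean Field (TMF) framework of Yang (2026) approximates an asynchronous $N$-agent game to accuracy $O(1/\sqrt N)$ under a contraction condition. Its dynamic records how many agents act, but not which ones. We determine how far contraction can be relaxed if the bound must hold over long horizons for *every* order of play fixed in advance. We study stationary equilibria of resource selection: idle agents stay where they are, and an active agent draws its next observation from a smooth function $F$ of the population distribution. For batches of at most $N/n$ agents, with $n$ an integer, and for batches of $o(N)$ agents, the answer is an explicit region of the complex plane. If all eigenvalues of the equilibrium Jacobian of $F$ lie inside it, every order gives population error and exploitability $O(1/\sqrt N)$ for exponentially many steps. If one lies strictly outside and the equilibrium has full support, round robin produces constant population error after $O(\log N)$ decisions per agent. For softmax policies in monotone games, the sharp threshold on the spectral radius is $n\tan\frac{\pi}{2n+2}<\frac\pi2$, although the TMF dynamic is locally stable up to $\sqrt{2n-1}$.

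## 1 Introduction

Mean-field reinforcement learning replaces a large population by a summary statistic. Yang (2026) uses the population distribution $\mu$ for this purpose, because it remains defined when only $B$ of the $N$ agents act. A decision protocol in that paper may be any sequence of batches. Its TMF dynamic, however, is the expected update for a *uniformly sampled* batch. Real systems poll agents in cycles, serve some more often than others, and leave some idle for long periods. The active agents then need not resemble the population.

This raises the question of how far the paper's contraction condition can be weakened. Contraction confines the eigenvalues of the population response to the unit disc. Stability of the TMF dynamic only confines them to a disc of radius $N/B$, which suggests that small batches tolerate very strong feedback. To find out what they tolerate under every order, one must control arbitrary products of noncommuting updates, uniformly in $N$. For general asynchronous linear systems, no algebraic stability criterion exists (Kozyakin, 1990).

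Mean-field structure makes an exact answer possible: *the stability region for all protocols is the stability region of round robin.* Throughout, the population starts at a stationary distribution, idle agents keep their observations, and the protocol does not depend on observations. Our contributions are as follows.

1. **A bound for all orders (Section 3).** We define a region $\Omega_\beta$ for batch fraction $\beta$. Inside it, we bound linear mean-field recursions uniformly over $N$, time and protocol (Lemma 3.2).

2. **Matching guarantee and lower bound (Sections 4.2–4.3).** For smooth resource selection, a spectrum inside $\Omega_\beta$ gives the $O(1/\sqrt N)$ rate for exponentially many steps (Theorem 4.3). For $\beta\in\{1,\frac12,\frac13,\dots\}\cup\{0\}$ and full support, an eigenvalue strictly outside gives constant error (Theorem 4.4). In an associated game, no strategy profile is then an approximate equilibrium for all protocols (Corollary 4.5).

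3. **General active transitions (Section 4.4).** For smooth transitions that also depend on the agent's own observation, we give a sufficient condition that is weaker than contraction and valid for all time (Theorem 4.6).

4. **Sharp constants (Section 5).** For softmax policies in monotone games, sequential play raises the admissible spectral radius from $1$ to $\pi/2$, and no further (Theorem 5.1).

## 2 Preliminaries

### 2.1 Games and Decision Protocols

There are $N$ agents, finite observation and action sets $\mathcal O$ and $\mathcal A$, and a discount $\gamma\in(0,1)$. The empirical distribution is $\hat\mu_t=\frac1N\sum_i\delta_{o^i_t}$. An active agent takes an action $a$, earns $r(o,a,\hat\mu_t)$, and moves according to $P(\cdot\mid o,a,\hat\mu_t)$. Draws are independent given the past.

**Definition 2.1 (Protocol).** A *$B$-protocol* is a deterministic sequence of batches $\mathcal B_t\subseteq[N]$ with $|\mathcal B_t|\le B$. When $N=nB$, *round robin* splits the agents into blocks $\mathcal C_0,\dots,\mathcal C_{n-1}$ of size $B$ and sets $\mathcal B_t=\mathcal C_{t\bmod n}$.

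No fairness is required. By conditioning, our upper bounds also cover random protocols that are independent of the agents' randomness.

### 2.2 Stationary TMF Equilibria

A shared policy $\pi^*$ induces the kernel $K_\mu(o,\cdot)=\sum_a\pi^*(a\mid o,\mu)P(\cdot\mid o,a,\mu)$. When idle agents do not move, the TMF dynamic is
$$\mu_{t+1}=\Big(1-\frac BN\Big)\mu_t+\frac BN\,\mu_tK_{\mu_t}.\tag{1}$$

**Definition 2.2 (Stationary equilibrium).** A distribution $\mu^*$ is *stationary* if $\mu^*K_{\mu^*}=\mu^*$. The pair $(\pi^*,\mu^*)$ is an *equilibrium* if, in addition, $\pi^*(\cdot\mid\cdot,\mu^*)$ is optimal from every observation in the discounted problem with the population frozen at $\mu^*$. We write $V^*$ for the optimal value of that problem.

### 2.3 Population Error and Exploitability

Let $\mathcal V$ be the space of zero-sum vectors in $\mathbb R^{\mathcal O}$, with Euclidean norm $|\cdot|$. The *population error* is $m_t=\hat\mu_t-\mu^*\in\mathcal V$.

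As in the TMF Bellman equation, an agent discounts once per decision. If agent $i$ acts at times $t_0<\dots<t_{d-1}$ in $[t,T)$, its return is
$$\mathcal J^i_{t,T}=\mathbb E\Big[\sum_{k<d}\gamma^k r(o^i_{t_k},a^i_{t_k},\hat\mu_{t_k})+\gamma^dV^*(o^i_T)\Big].$$
The *exploitability* $\epsilon_N(T)$ of a strategy profile is the largest increase in $\mathcal J^i_{t,T}$, over $i$ and $t\le T$, that agent $i$ can obtain by deviating from time $t$ on. Deviations may depend on the history and on the protocol. Unless stated otherwise, all agents follow $\pi^*$.

## 3 The Stability Region

We first describe the region, then state the deterministic estimate behind our upper bounds.

### 3.1 Definition and Shape

**Definition 3.1 (Stability region).** For $\beta\in(0,1]$ and $\psi\in[0,\pi]$, put $\phi=\psi/(1+\beta)$ and
$$\ell_\beta(\psi)=\frac{\sin\beta\phi}{\beta\sin\phi},\qquad \ell_0(\psi)=\frac{\psi}{\sin\psi}.$$
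Both equal $1$ at $\psi=0$, and $\ell_0(\pi)=\infty$. For $\beta\in[0,1]$, let
$$\Omega_\beta=\{0\}\cup\{\lambda\ne0:\ |\lambda|<\ell_\beta(|\arg\lambda|)\}.$$
We call $\lambda$ *strictly outside* $\Omega_\beta$ if $|\lambda|>\ell_\beta(|\arg\lambda|)$.

Each $\Omega_\beta$ is open, and $\ell_\beta\to\ell_0$ pointwise as $\beta\to0$. Each $\ell_\beta$ is nondecreasing, because $x\cot x$ decreases on $(0,\pi)$. The synchronous region $\Omega_1$ is the unit disc. The sequential region is
$$\Omega_0=[0,1)\cup\{\lambda\neq0:\ |\operatorname{Im}\lambda|<|\arg\lambda|\}.$$
It contains the whole negative real axis, but lies in the strip $|\operatorname{Im}\lambda|<\pi$.

### 3.2 A Bound for All Protocols

Fix $\beta\in(0,1]$ and a nonreal $\lambda\in\Omega_\beta$. Set $\psi=|\arg\lambda|$, $\phi=\psi/(1+\beta)$, $s=|\lambda|/\ell_\beta(\psi)\in(0,1)$, and
$$\Gamma_\beta(\lambda)=\frac{s\phi}{|\lambda|+\operatorname{Re}\lambda}\,\cot\frac{(1-s)\phi}{2}.$$
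Call a linear operator $D$ on a normed space *$\lambda$-dominated* if
$$\|D\|\le|\lambda|\quad\text{and}\quad\|I+\beta D\|\le|1+\beta\lambda|.$$

**Lemma 3.2 (Uniform bound).** *Fix any $\beta N$-protocol. Let $x_0^i=0$, write $\bar x_t=\frac1N\sum_ix_t^i$, and let*
$$x^i_{t+1}=\begin{cases}D^i_t\bar x_t+u^i_t,&i\in\mathcal B_t,\\ x_t^i,&i\notin\mathcal B_t,\end{cases}\tag{2}$$
*where every $D^i_t$ is $\lambda$-dominated. Then, for every $T$,*
$$\max_i\|x^i_T\|\le\Gamma_\beta(\lambda)\max_{t<T,\ i\in\mathcal B_t}\|u^i_t\|.$$

The proof (Appendix A) tracks every subpopulation at once. After an update, the sum over a set $S$ is a linear combination of two old sums: one over the idle part of $S$, and one over the complement of that part. A sinusoidal function of $|S|$ bounds all these sums. The inequality needed to preserve the bound becomes an identity exactly on the round-robin stability boundary.

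## 4 Theoretical Guarantees and Their Limits

### 4.1 Assumptions

**Assumption 4.1 (Stationary start).** The functions $r$, $P$ and $\pi^*$ are Lipschitz in $\mu$. Idle agents keep their observations. Initial observations are i.i.d. from a stationary $\mu^*$.

**Assumption 4.2 (Resource selection).** There is a $C^2$ map $F:\Delta(\mathcal O)\to\Delta(\mathcal O)$ with $K_\mu(o,\cdot)=F(\mu)$ for all $o$. We write $A=DF(\mu^*):\mathcal V\to\mathcal V$.

Assumption 4.2 describes agents that release a resource and choose again according to current loads. When idle agents do not move, the condition $\alpha<1$ of Yang (2026, Theorem 4.5), read for the kernel $K$, becomes $\rho+L<1$. Here $\rho$ is the Dobrushin coefficient and $L$ is the $\ell_1$ Lipschitz constant in $\mu$. Under Assumption 4.2, it says that $F$ is a contraction.

*Remark.* Two of our restrictions are needed even for a constant $F$ with full support. A scheduler that sees observations can reactivate each agent until it lands on a chosen resource. From a nonstationary start, round robin erases the initial bias in $n$ steps, while (1) retains a fraction $(1-1/n)^n$ of it.

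### 4.2 Inside the Region

**Theorem 4.3 (Every protocol).** *Under Assumptions 4.1–4.2, let $\beta\in(0,1]$ and suppose all eigenvalues of $A$ lie in $\Omega_\beta$. There are $c,C>0$ such that, for every $N$, every $\beta N$-protocol and every $T\le e^{cN}$,*
$$\mathbb E|\hat\mu_T-\mu^*|^2\le C/N.$$
*If $(\pi^*,\mu^*)$ is an equilibrium, then also $\epsilon_N(T)\le C/\sqrt N$. If the eigenvalues lie in $\Omega_0$, these conclusions hold for some $\beta>0$, and hence for $B=o(N)$ and large $N$.*

The constants depend only on the game, the pair $(\pi^*,\mu^*)$ and $\beta$. The proof is in Appendix B.

### 4.3 Outside the Region

**Theorem 4.4 (Round-robin lower bound).** *Under Assumptions 4.1–4.2, let $\mu^*$ have full support. Let $N=nB\to\infty$, where either $n$ is a fixed integer and $\beta=1/n$, or $n\to\infty$ and $\beta=0$. Suppose $A$ has an eigenvalue strictly outside $\Omega_\beta$. There are $c,C>0$ such that, for all large $N$, round robin satisfies*
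$$\mathbb E|\hat\mu_{t_N}-\mu^*|\ge c$$
*at some deterministic time $2\le t_N\le Cn\log N$. The same holds if one agent is omitted from all batches after time $0$.*

Taking $B=1$ gives a protocol that is admissible under every batch limit. Theorems 4.3 and 4.4 therefore match for $B=N/n$ and for all $B=o(N)$, apart from the boundary of the region.

One might hope that a better policy could restore the equilibrium guarantee. In general, none can.

**Corollary 4.5 (No protocol-independent equilibrium).** *Under the conditions of Theorem 4.4, there is a game on $\mathcal O\times\{0,1\}$ with an equilibrium that satisfies Assumptions 4.1–4.2 and whose Jacobian has the same nonzero eigenvalues as $A$. For some $c'>0$, all large $N$ and some $T=O(n\log N)$, every strategy profile of this game that does not depend on future batches has $\epsilon_N(T)\ge c'$ under some $B$-protocol.*

The profile may be asymmetric and history-dependent. The proofs are in Appendices C and D.

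### 4.4 General Active Transitions

Global derivative bounds let us drop both Assumption 4.2 and the limit on the horizon.

**Theorem 4.6 (Beyond contraction).** *Under Assumption 4.1, let $K$ be $C^1$ in $\mu$. Fix a norm on $\mathcal V$, a fraction $\beta\in(0,1]$ and a nonreal $\lambda\in\Omega_\beta$. Suppose that:*

- *the derivative of $\mu\mapsto K_\mu(o,\cdot)$ is $\lambda$-dominated for all $o$ and $\mu$;*
- *$\|vK_{\mu^*}\|\le\rho\|v\|$ on $\mathcal V$, where $\rho\,\Gamma_\beta(\lambda)<1$.*

*Then the conclusions of Theorem 4.3 hold for every $\beta N$-protocol and all $T$.*

For $C^1$ kernels this contains the condition $\rho+L<1$. Indeed, for $L\in(0,1)$, an operator of norm at most $L$ is $(L+\mathrm i\varepsilon)$-dominated, and $\Gamma_\beta(L+\mathrm i\varepsilon)\to1/(1-L)$ as $\varepsilon\to0$. We do not claim that Theorem 4.6 is sharp. Its proof is in Appendix E.

## 5 Softmax Policies in Monotone Games

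Suppose an action names the next resource, and let $r(\mu)\in\mathbb R^{\mathcal O}$ list the rewards of the resources. The softmax policy with inverse temperature $\theta>0$ has $F(\mu)=\operatorname{softmax}(\theta r(\mu))$. The game is *monotone* if $\langle r(\mu)-r(\mu'),\mu-\mu'\rangle\le0$ for all $\mu,\mu'$. Write $\operatorname{spr}(A)$ for the spectral radius of $A$.

**Theorem 5.1 (Sharp gain).** *Under Assumption 4.1, let $r$ be $C^2$ and monotone, let $F$ be its softmax response, and let $n\ge1$ be an integer.*

1. *The population bound of Theorem 4.3 holds for all $(N/n)$-protocols if*
$$\operatorname{spr}(A)<n\tan\frac{\pi}{2n+2}.$$
*It holds for $B=o(N)$ and large $N$ if $\operatorname{spr}(A)<\pi/2$. Neither constant can be increased over this class of games.*

2. *If $r$ is also a gradient, the two constants become $n$ and $\infty$. Every such game with $\operatorname{spr}(A)>n$ satisfies the lower bound of Theorem 4.4 with $n$ blocks.*

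Small batches thus accommodate arbitrarily strong congestion, but only a bounded amount of cyclic competition. The proof is in Appendix F.

## 6 Related Work

**Approximation theory for mean-field RL.** The model and the question come from Yang (2026); our proofs do not use that paper's theorems. Yardim, Goldman and He (2024) prove synchronous lower bounds by amplifying initial sampling noise through an expansive mean-field dynamic. Theorem 4.4 uses the same source of noise, but also applies when the TMF dynamic is stable. Its passage from linear to nonlinear instability follows a standard bootstrap (Guo and Strauss, 1995).

**Timing in population games.** Hofbauer and Sandholm (2007) prove stability of perturbed best-response dynamics in monotone games. Kara, Martins and Arcak (2022) give convergence conditions under Erlang revision clocks, and also distinguish potential games from general monotone ones. Omelchenko (2026) shows that periodic implementation can lower a stability threshold at fixed mean lag. These works treat specified timing models, whereas we take the worst case over all orders.

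**Asynchronous iterations.** The criterion of Chazan and Miranker (1969) allows stale information, and gives only $|\lambda|<1$ for the scalar version of (2). Without stale information, criteria are known for special classes, such as nonnegative and symmetric matrices; see Kozyakin (1990) and the survey by Kozyakin, Kuznetsov and Chebotarev (2019). Random updates can stabilize an unstable iteration (Lale et al., 2020), and cyclic coordinate descent can be much slower than its randomized version (Sun and Ye, 2016).

Certifying stability by an invariant norm is classical (Barabanov, 1988). Round robin itself is a moving-average recursion, and we claim no novelty for computing its stability boundary; see Epperlein and Wirth (2026) on averaged iterations. To our knowledge, the subpopulation bound is new, as is the conclusion that this boundary governs all protocols.

## 7 Example: Rock–Paper–Scissors with Congestion

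Let $\mathcal O=\mathbb Z_3$ and $r_j(\mu)=\mu_{j-1}-\mu_{j+1}-\eta\mu_j$, with $\eta\ge0$. This game is monotone. All resources tie at the uniform distribution, so every softmax policy forms an exact equilibrium with it. There $A=\frac\theta3Dr$ on $\mathcal V$, with eigenvalues
$$\lambda=\frac\theta3\big(-\eta\pm\mathrm i\sqrt3\big).$$

For $\eta=0$, the linearization of (1) is stable when $|1-1/n+\lambda/n|<1$, that is, when $|\lambda|<\sqrt{2n-1}$. The thresholds on $|\lambda|$ compare as follows.

| $n=N/B$ | 1 | 2 | 5 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Ceiling for any contraction condition | 1 | 1 | 1 | 1 | 1 |
| **Exact threshold for all protocols** | 1 | 1.155 | 1.340 | 1.555 | $\pi/2$ |
| Local stability of the TMF dynamic | 1 | 1.732 | 3 | 14.107 | $\infty$ |

For general $\eta$ and $B=1$, the critical inverse temperature is
$$\theta_c=\sqrt3\Big(\frac\pi2+\arctan\frac{\eta}{\sqrt3}\Big)<\sqrt3\,\pi.$$
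At $\theta=6$, for example, round robin produces constant error for every fixed $\eta$. The TMF dynamic of the same game is locally stable for all large $N$.

## 8 Conclusion

For smooth resource selection at a stationary equilibrium with full support, we found how far the TMF approximation extends beyond contraction. For $B=N/n$ and $B=o(N)$, and away from the boundary case, the long-horizon $O(1/\sqrt N)$ population bound holds for all protocols exactly when it holds for round robin.

**Relation to existing practice.** Simulation with random batches follows (1) and can miss instabilities caused by the order of play. In our setting, round robin is a sufficient test of local stability for all orders.

**Future directions.** We leave open the boundary case, the exact region for batch fractions other than $1/n$, and sharp conditions for general active and passive transitions.

## A Proof of Lemma 3.2

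Conjugating if necessary, write $\lambda=s\lambda_0$ with $\lambda_0=\ell_\beta(\psi)e^{\mathrm i\psi}$ and $0<\psi<\pi$.

**Step 1: A trigonometric inequality.** Expanding $\sin\phi=\sin(\psi-\beta\phi)$ gives
$$\beta|\lambda_0|=\frac{\sin\beta\phi}{\sin\phi},\qquad 1+\beta\lambda_0=\frac{\sin\psi}{\sin\phi}\,e^{\mathrm i\beta\phi}.$$
We also have
$$\sin\psi\,\sin y+\sin\beta\phi\,\sin(\phi-y)=\sin\phi\,\sin(y+\beta\phi),$$
because both sides are linear combinations of $\sin y$ and $\cos y$ that agree at $y=0$ and $y=\phi$. Consequently, for $y\in[0,\phi]$ and $q\in[0,\beta]$,
$$|1+q\lambda_0|\sin y+q|\lambda_0|\sin(\phi-y)\le\sin(y+q\phi).\tag{3}$$
Indeed, equality holds at $q=0$ and $q=\beta$. The left side is convex in $q$, and the right side is concave because $y+q\phi\in[0,\pi]$.

**Step 2: A weight with slack.** Put $y_0=(1-s)\phi/2$ and $h(p)=\sin(y_0+s\phi p)$. This function is concave on $[0,1+\beta]$. For $p\in[0,1]$, inequality (3) with $y=y_0+s\phi p$ and $q=s\beta$ reads
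$$|1+\beta\lambda|\,h(p)+\beta|\lambda|\,h(1-p)\le h(p+\beta).$$
For $q\in[0,\beta]$, let $\nu_q=1+\frac q\beta(|1+\beta\lambda|-1)$. By concavity,
$$\nu_qh(p)+q|\lambda|h(1-p)\le h(p+q).$$

Set $\varphi=h-\sin y_0$ and $\kappa=(|\lambda|+\operatorname{Re}\lambda)\sin y_0>0$. On $[0,1]$ we have $\varphi\ge0$, since the argument of the sine lies in $[y_0,\pi-y_0]$. As $\nu_q\ge1+q\operatorname{Re}\lambda$,
$$\nu_q\varphi(p)+q|\lambda|\varphi(1-p)+q\kappa\le\varphi(p+q).\tag{4}$$

**Step 3: Induction over all subpopulations.** Let $U$ be the maximum input norm in the lemma, and let $X_t(S)=\frac1N\sum_{i\in S}x^i_t$. We claim that
$$\|X_t(S)\|\le\frac U\kappa\,\varphi\Big(\frac{|S|}N\Big)\qquad\text{for all }S\subseteq[N],\ t\le T.\tag{5}$$
This holds at $t=0$. Suppose it holds at some $t<T$. Given $S$, put $S'=S\setminus\mathcal B_t$, $p=|S'|/N$ and $q=|S\cap\mathcal B_t|/N\le\beta$. If $q=0$, the sum does not change.

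Otherwise, let $\bar D$ be the average of $D_t^i$ over $S\cap\mathcal B_t$. Convexity gives $\|\bar D\|\le|\lambda|$ and $\|I+q\bar D\|\le\nu_q$. Since $\bar x_t=X_t(S')+X_t([N]\setminus S')$,
$$X_{t+1}(S)=(I+q\bar D)X_t(S')+q\bar D\,X_t([N]\setminus S')+\frac1N\sum_{i\in S\cap\mathcal B_t}u_t^i.$$
The triangle inequality and (4) give (5) at time $t+1$.

Finally, take $S=\{i\}$. Since $\varphi$ is concave and $\varphi(0)=0$, we get $\|x_T^i\|\le U\varphi'(0)/\kappa=\Gamma_\beta(\lambda)U$. ∎

## B Proof of Theorem 4.3

Here and below, $f(m)=F(\mu^*+m)-\mu^*=Am+g(m)$, where $|g(m)|\le C|m|^2$. Constants may change from line to line. We prove the population bound while allowing one agent to use an arbitrary strategy.

**Step 0: From exploitability to population error.** Define
$$\Delta(o,a,\mu)=r(o,a,\mu)+\gamma\sum_{o'}P(o'\mid o,a,\mu)V^*(o')-V^*(o).$$
Observations do not change between decisions, so telescoping gives
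$$\mathcal J^i_{t,T}=\mathbb EV^*(o_t^i)+\sum_{k<d}\gamma^k\,\mathbb E\Delta(o^i_{t_k},a^i_{t_k},\hat\mu_{t_k}).$$
A deviation from time $t$ on does not affect the first term. At $\mu^*$, the function $\Delta$ is nonpositive and has mean zero under $\pi^*$. By Lipschitz continuity, the gain is at most $C(1-\gamma)^{-1}\max_{\tau\le T}\mathbb E|m_\tau|$, with the maximum also taken over the original and deviating plays.

**Step 1: The bound for $A$.** Put $A$ in upper triangular form over $\mathbb C$, with diagonal entries $\lambda_j$. In (2) with $D_t^i=A$, coordinate $j$ obeys a scalar recursion with multiplier $\lambda_j$. Its input is $u^i_{t,j}+\sum_{l>j}A_{jl}\bar x_{t,l}$.

Multiplication by a nonreal $\lambda_j$ is $\lambda_j$-dominated. Multiplication by a real $\lambda_j$ is $(\lambda_j+\mathrm i\varepsilon)$-dominated, and $\lambda_j+\mathrm i\varepsilon\in\Omega_\beta$ for small $\varepsilon$. Applying Lemma 3.2 from the last coordinate to the first gives
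$$\|\bar x_t\|\le C\max_{\tau<t,\ i\in\mathcal B_\tau}\|u_\tau^i\|.\tag{6}$$
This holds pathwise in the Euclidean norm, and also in the $L^2$ norm for random inputs.

**Step 2: Sampling noise.** For every agent, start from $x_0^i=0$ and set $x^i_{t+1}=f(m_t)$ whenever it is active. Let
$$w_t=m_t-\bar x_t=\frac1N\sum_i\big(\delta_{o_t^i}-\mu^*-x_t^i\big).$$
For a conforming agent last active at time $\tau<t$, the summand is $\delta_{o^i_{\tau+1}}-F(\hat\mu_\tau)$. For one that has not acted, it is $\delta_{o_0^i}-\mu^*$.

The last activation times are deterministic. Ordered by these times, the summands are therefore bounded martingale differences. The exceptional agent contributes at most $\sqrt2/N$. Orthogonality and the Azuma–Hoeffding inequality give, for each fixed $\varepsilon>0$,
$$\mathbb E|w_t|^2\le C/N,\qquad \mathbb P(|w_t|>\varepsilon)\le C_\varepsilon e^{-c_\varepsilon N}.$$

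**Step 3: The nonlinear term.** The $x^i$ satisfy (2) with $D_t^i=A$ and $u_t^i=Aw_t+g(m_t)$. By (6), for a suitable $C_1$,
$$|m_t|\le C_1\max_{\tau\le t}|w_\tau|+C_1\max_{\tau<t}|m_\tau|^2.$$
Let $\delta=1/(2C_1)$ and $\mathcal G=\{\max_{t\le T}|w_t|\le\delta^2\}$. On $\mathcal G$, induction gives $|m_t|\le\delta$ for all $t\le T$.

Multiply the recursion by $\mathbf 1_{\mathcal G}$ and apply (6) in $L^2$, which requires no adaptedness:
$$\max_{t\le T}\|m_t\mathbf 1_{\mathcal G}\|_{L^2}\le\frac C{\sqrt N}+\frac12\max_{t\le T}\|m_t\mathbf 1_{\mathcal G}\|_{L^2}.$$
Hence $\mathbb E|m_T|^2\le C/N+C(T+1)e^{-2cN}$ for some $c>0$. This proves the bound for $T\le e^{cN}$. The statement about $\Omega_0$ follows from $\ell_\beta\to\ell_0$. ∎

## C Proof of Theorem 4.4

We find an unstable mode, show that sampling noise excites the fastest growth, and follow that growth until it reaches constant size.

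**Step 1: An unstable root.** Define $Q(z)=\frac1n\sum_{j=1}^ne^{-jz/n}$ if $\beta=1/n$, and $Q(z)=\int_0^1e^{-uz}\,du$ if $\beta=0$. We claim that $\lambda Q(z)=1$ has a root with $\operatorname{Re}z>0$ whenever $\lambda$ is strictly outside $\Omega_\beta$.

By conjugation, it suffices to treat $\lambda=s\lambda_0$ with $s>1$ and $\lambda_0=\ell_\beta(\psi)e^{\mathrm i\psi}$. For real $y$, $Q(\mathrm iy)$ is $e^{-\mathrm i(1+\beta)y/2}$ times a real function. Thus $\operatorname{Re}(Q'/Q)=-(1+\beta)/2$ on the imaginary axis, wherever $Q\ne0$. Every imaginary root of $s\lambda_0Q(z)=1$ is therefore simple, and its locally unique continuation satisfies
$$\operatorname{Re}\frac{dz}{ds}=-\operatorname{Re}\frac{Q}{sQ'}>0.\tag{7}$$

With $\phi=\psi/(1+\beta)$, direct evaluation gives $Q(2\mathrm i\phi)=1/\lambda_0$. So the open set of $s$ that admit a root with positive real part contains an interval $(1,1+\varepsilon)$.

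Suppose there were a first $s_1>1$ outside this set. The roots with positive real part can be chosen bounded as $s\uparrow s_1$. For $\beta=0$, they satisfy $|z|\le2s|\lambda_0|$. For $\beta>0$, $Q$ has period $2\pi\mathrm in$ and tends to zero as $\operatorname{Re}z\to\infty$. A subsequence therefore converges to an imaginary root at $s_1$. By (7), the nearby root for $s<s_1$ has negative real part, a contradiction.

**Step 2: The recursion by rounds.** For $\tau\ge0$, let $\xi_\tau$ be the empirical distribution of the $B$ new draws minus $F(\hat\mu_\tau)$. If an agent is omitted, use an auxiliary draw from $F(\hat\mu_\tau)$ in its place. For $-n\le\tau<0$, let $\xi_\tau$ be the initial empirical distribution of $\mathcal C_{\tau+n}$ minus $\mu^*$, and put $m_\tau=0$. Then, for $t\ge0$,
$$m_t=\frac1n\sum_{\tau=t-n}^{t-1}\big(f(m_\tau)+\xi_\tau\big)+\varepsilon_t,\qquad|\varepsilon_t|\le\frac{\sqrt2}N.$$

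Work in $H=L^2([0,1);\mathcal V)$, complexified when discussing spectra. Put $Y_k(u)=m_{kn+\lfloor nu\rfloor}$, and define $\Xi_k$ and $E_k$ from $\xi$ and $\varepsilon$ in the same way. Let
$$Jy(u)=\int_0^{\lfloor nu\rfloor/n}y,\qquad J'y(u)=\int_{\lfloor nu\rfloor/n}^1y.$$
With $W_k=J\Xi_k+J'\Xi_{k-1}$ and $Y_{-1}=0$, the recursion becomes
$$Y_k=Jf(Y_k)+J'f(Y_{k-1})+W_k+E_k.\tag{8}$$

The kernel of $J^l$ is at most $1/(l-1)!$, so $G=(I-AJ)^{-1}$ is bounded uniformly in $n$. Set $M=GAJ'$ and define the linearized process
$$Z_k=MZ_{k-1}+GW_k,\qquad Z_{-1}=0.$$

**Step 3: Growth of $M^k$.** As $n\to\infty$, the operators $J$ and $J'$ converge in norm to the integrals over $[0,u]$ and $[u,1]$. In both regimes, $M$ therefore converges in norm to a compact operator $M_*$, with $M_*=M$ when $n$ is fixed.

Let $Av=\lambda v$ for an eigenvalue strictly outside $\Omega_\beta$, and take $z$ from Step 1. The function $e^{z\lfloor nu\rfloor/n}v$, or $e^{zu}v$ when $\beta=0$, is an eigenvector of $M_*$ with eigenvalue $e^z$. Hence $R=\operatorname{spr}(M_*)>1$. Choose
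$$1<R_1<R_2<R<R_3<R_1^2$$
so that the circle of radius $R_2$ misses the spectrum of $M_*$. We claim that, for large $N$ and all $0\le j\le k$,
$$R_2^k\le\|M^k\|\le CR_3^k,\qquad\|M^j\|\le CR_2^{\,j-k}\|M^k\|.\tag{9}$$

For the upper bound, choose $l$ with $\|M_*^l\|<R_3^l$. The same inequality holds for $M$ when $N$ is large, and submultiplicativity applies.

For the lower bound, note that the resolvents of $M$ are uniformly bounded on the chosen circle. If the spectrum of $M$ lay inside that circle along a subsequence, Cauchy's formula would give $\|M^k\|\le CR_2^k$. This would pass to $M_*$ and contradict $R>R_2$. Thus $\operatorname{spr}(M)>R_2$.

The last inequality in (9) follows from the lower bound and the identity, valid for $j<k$,
$$M^j=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R_2}\zeta^{j-k}(\zeta^k-M^k)(\zeta-M)^{-1}\,d\zeta.$$

**Step 4: Size of the linearized process.** Put $\sigma_k=\|M^k\|/\sqrt N$. Each $W_k(u)$ is an average of $N$ bounded martingale differences, so $\mathbb E\|W_k\|^4\le C/N^2$. Minkowski's inequality and (9) give
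$$\mathbb E\|Z_k\|^4\le C\sigma_k^4.\tag{10}$$

Given the initial observations, the conditional mean of $Z_k$ is $M^kGJ'\Xi_{-1}$. Applying $A$, which commutes with all these operators, turns it into $M^{k+1}\Xi_{-1}$.

Let $p_0=\min_o\mu^*(o)>0$. For $v\in\mathcal V$ and $o\sim\mu^*$, the variance of $v(o)$ is at least $p_0|v|^2$. By independence,
$$\mathbb E\langle\chi,\Xi_{-1}\rangle^2\ge\frac{p_0}N\|\chi\|^2$$
for every $\chi\in H$ that is constant on each interval $[j/n,(j+1)/n)$. The range of the adjoint of $M^{k+1}$ consists of such functions. Hence $\mathbb E\|M^{k+1}\Xi_{-1}\|^2\ge p_0\sigma_{k+1}^2$.

Jensen's inequality and (9) now give $\mathbb E\|Z_k\|^2\ge c\sigma_k^2$. By (10) and the Paley–Zygmund inequality, there is $c_1>0$, independent of $N$ and $k$, such that
$$\mathbb P(\|Z_k\|\ge c_1\sigma_k)\ge2c_1.\tag{11}$$

**Step 5: Reaching constant size.** Let $\delta>0$ be a small constant, chosen below. Let $k_*$ be the first $k$ with $\sigma_k\ge\delta$. For large $N$, (9) and the boundedness of $\|M\|$ give
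$$2\le k_*\le C\log N,\qquad\sigma_k\le C\delta R_2^{\,k-k_*}\quad(k\le k_*).$$
Put $\omega_k=\Lambda\delta R_1^{\,k-k_*}$. By (10) and a union bound, we can fix $\Lambda$ large, independently of $\delta$, so that the event
$$\mathcal G=\{\|Z_k\|\le\omega_k\text{ for all }k\le k_*\}$$
has probability at least $1-c_1$. For large $\Lambda$ we also have $\omega_k\ge\sigma_0=N^{-1/2}$.

We prove by induction that $\|Y_k-Z_k\|\le\omega_k$ on $\mathcal G$. Assume this for all earlier rounds. In (8), use $|f(m)|\le C|m|$, iterate using the bound on $J^l$, and substitute $W_k=Z_k-AJZ_k-AJ'Z_{k-1}$. This gives
$$\|Y_k\|\le C\big(\|Y_{k-1}\|+\|Z_k\|+\|Z_{k-1}\|+1/N\big)\le C\omega_k.$$
Moreover,
$$Y_k-Z_k=M(Y_{k-1}-Z_{k-1})+G\big(Jg(Y_k)+J'g(Y_{k-1})+E_k\big).$$
Both $\|Jg(Y)\|$ and $\|J'g(Y)\|$ are at most $\int_0^1|g(Y)|\le C\|Y\|^2$. Since $R_3<R_1^2$,
$$\|Y_k-Z_k\|\le C\sum_{j\le k}R_3^{\,k-j}\omega_j^2\le C_2\,\omega_k^2,$$
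where $C_2$ does not depend on $\delta$. Choose $\delta$ with $C_2\Lambda\delta\le1$ and $C_2\Lambda^2\delta\le c_1/2$.

The first condition closes the induction. The second, together with (11), gives $\|Y_{k_*}\|\ge c_1\delta/2$ with probability at least $c_1$. Since $\|Y_{k_*}\|^2$ is the average of $|m_t|^2$ over round $k_*$, some time $t_N$ in that round has $\mathbb E|m_{t_N}|^2\ge c_1^3\delta^2/4$. The theorem follows because $|m_t|\le\sqrt2$. ∎

## D Proof of Corollary 4.5

Take agent $1\in\mathcal C_0$ and omit it from round robin after time $0$. By Theorem 4.4, $\mathbb E|m_{t_N}|\ge2c_0$ for a constant $c_0>0$.

**The game.** Agents may insure against population error. Observations are pairs $(o,b)$, actions are $a\in\{0,1\}$, and $\mu^{\mathcal O}$ denotes the first marginal of $\mu$. An active agent earns
$$b\,\big(|\mu^{\mathcal O}-\mu^*|-c_0\big)$$
and moves to $(o',a)$ with $o'\sim F(\mu^{\mathcal O})$.

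Always playing $0$ forms an equilibrium with $\mu^*\otimes\delta_0$, and $V^*(o,b)=-c_0b$. Its Jacobian $v\mapsto(Av^{\mathcal O})\otimes\delta_0$ has the same nonzero eigenvalues as $A$. The first marginal, whose error we still call $m_t$, is unaffected by actions.

**Two protocols.** Let $T=t_N+1$. Both protocols begin with $\mathcal B_0=\mathcal C_0$, so agent 1's first action $a_0$ has the same probability $p$ of being $1$ under each.

In the first protocol, $\mathcal C_0$ acts again at time $1$, and agent 1 never acts afterwards. Since $\mathbb E|m_1|\le C/\sqrt N$, playing $0$ twice gains at least $\gamma(pc_0-C/\sqrt N)$.

The second protocol follows round robin without agent 1 until time $t_N$, when $\mathcal C_0$ acts. Playing $1$ and then $0$ gains at least
$$\gamma\,\mathbb E\big[(1-a_0)(|m_{t_N}|-c_0)\big]\ge\gamma(c_0-\sqrt2\,p).$$

If $p\le c_0/2$, the second gain is at least $\gamma c_0/4$. Otherwise the first is at least $\gamma c_0^2/4$ for large $N$. ∎

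## E Proof of Theorem 4.6

As in Appendix B, we allow one arbitrary agent and need only prove the population bound. Lemma 3.2 with $T=1$ and large $N$ shows that $\Gamma_\beta(\lambda)\ge1$, so $\rho<1$.

Write $\mathsf Kv=vK_{\mu^*}$ and $e_t^i=\delta_{o_t^i}-\mu^*$. Let $D_t^i$ be the average derivative of $\mu\mapsto K_\mu(o_t^i,\cdot)$ along the segment from $\mu^*$ to $\hat\mu_t$. It is $\lambda$-dominated by convexity. An active conforming agent satisfies
$$e^i_{t+1}=\mathsf Ke_t^i+D_t^im_t+\zeta_t^i,$$
where the $\zeta_t^i$ are bounded martingale differences.

For every agent, start from $x_0^i=0$ and set $x^i_{t+1}=\mathsf Kx_t^i+D_t^im_t$ whenever it is active. These vectors are uniformly bounded because $\rho<1$.

For a conforming agent, $e_t^i-x_t^i$ is a sum of $e_0^i$ and its own noise terms, multiplied by distinct deterministic powers of $\mathsf K$. All these terms, over all conforming agents, are orthogonal in Euclidean $L^2$. The exceptional agent contributes $O(1/N)$ to the average. By equivalence of norms, $w_t=m_t-\bar x_t$ satisfies $\|w_t\|_{L^2}\le C/\sqrt N$ for all $t$.

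Apply Lemma 3.2 in the space of square-integrable $\mathcal V$-valued random variables, with inputs $u_t^i=\mathsf Kx_t^i+D_t^iw_t$. The $D_t^i$ act pointwise on this space and remain $\lambda$-dominated. For $X=\max_{t\le T,\,i}\|x_t^i\|_{L^2}$, we obtain
$$X\le\Gamma_\beta(\lambda)\big(\rho X+C|\lambda|/\sqrt N\big).$$
Since $\rho\,\Gamma_\beta(\lambda)<1$, both $X$ and $\|m_T\|_{L^2}$ are $O(1/\sqrt N)$, uniformly in $T$. ∎

## F Proof of Theorem 5.1

A softmax fixed point has full support, and
$$A=\theta\big(\operatorname{diag}\mu^*-\mu^*\mu^{*\top}\big)Dr(\mu^*).$$
Equip $\mathcal V$ with the inner product $\langle u,v\rangle_*=\sum_ou(o)v(o)/\mu^*(o)$. Then $\langle u,Av\rangle_*=\theta\,u^\top Dr(\mu^*)v$. By monotonicity, every eigenvalue of $A$ has nonpositive real part. Since $\ell_\beta$ is nondecreasing, the spectrum lies in $\Omega_\beta$ whenever $\operatorname{spr}(A)<\ell_\beta(\pi/2)$. Moreover,
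$$\ell_{1/n}(\pi/2)=n\tan\frac\pi{2n+2},\qquad\ell_0(\pi/2)=\frac\pi2.$$
Theorem 4.3 gives the bounds in part 1. The game of Section 7 with $\eta=0$ has eigenvalues $\pm\mathrm i\theta/\sqrt3$, so Theorem 4.4 shows that neither constant can be increased.

If $r$ is a gradient, then $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$, and its eigenvalues are real and nonpositive. Part 2 follows from Theorems 4.3 and 4.4, since $\ell_{1/n}(\pi)=n$ and $\ell_0(\pi)=\infty$. ∎
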